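# Random Restart with random 2-change improvement finds the optimal tour of random planar cities in singly exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The cost of iterated improvement with random restart (I2R2) is governed by the probability $\theta$ that one descent ends at the global optimum. We study $\theta$ for $N$ cities chosen independently and uniformly in a square. Each descent starts at a uniformly random tour, and each step is a uniformly random improving 2-change.

With probability tending to 1 over the cities, we show that every 2-opt tour, and in particular the optimal one, is reached with probability at least $e^{-CN}$, where $C$ is an absolute constant. Thus the search solves the problem exactly in singly exponential expected time. We also show that there are at least $e^{cN}$ 2-opt tours, for some constant $c>0$. So, as a bound on all basins, the result is best possible apart from the value of $C$.

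**Keywords:**

random restart, goal basin, 2-change, random Euclidean traveling salesman problem.

## §1 Introduction

We prove a lower bound for the probability that a local search for the Traveling Salesman Problem (TSP), started at random, ends at the optimal tour.

In the analysis of I2R2 by Mendivil, Shonkwiler and Spruill [1], this probability $\theta$ is the one parameter which has to be known before the run. They prove that $\theta=1$ for cities in convex position, and they measure it for small random city sets. Much earlier, Lin [2] estimated from experiments that a 3-change descent is optimal with probability about $2^{-N/10}$. An exponential law of this kind would make restarting far better than blind sampling, whose success probability is $2/(N-1)!$. We know of no earlier proof of an exponential lower bound for random planar cities.

Counting does not settle the question. A 2-opt tour has no crossings, and there are at most $e^{CN}$ such tours [3], so *some* basin has probability at least $e^{-CN}$. This says nothing about the basin we want. Work on the length of descents and on the quality of their end points, such as [4] and [5], does not address it either. Manthey and van Rhijn [6] study the number of 2-opt tours for independent edge weights, but not their basins.

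### Random descent

Our improvement discipline chooses uniformly among the improving 2-changes. This is first improvement with the neighborhood scanned in a fresh random order at each step. Let $\theta(\tau)$ be the probability that a descent from a uniformly random tour ends at $\tau$. We show (Theorem 3) that, with probability tending to 1 over the cities,

$$\theta(\tau)\ge e^{-CN}\qquad\text{for every 2-opt tour }\tau. \tag{1}$$

The proof uses the randomness of the improvement steps, so it does not cover the steepest descent used in [1]. The constant $C$ is very large, and specialized exact algorithms are faster [7]. We prove no upper bound for the basin of the optimal tour itself.

A descent cannot simply be steered toward $\tau$ from the start, since prescribing $N$ steps would cost a factor $N^{-cN}$. We let the search run almost freely until its edges are short on average, and steer only then.

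In Section 2 we divide the square into cells and the cities into classes. In Section 3 we count improving 2-changes. In Section 4 we show that, at a cost of $e^{-CN}$, the descent avoids every step whose success depends on the exact positions of the cities. Nearby cities may therefore be renamed after the fact.

In Section 5 we use this freedom to arrive at a tour consisting of $\tau$ with polygonal detours. In Section 6 we remove the detours in enough different orders to pay for the steering. In the last section we count the basins and bound the hitting time.

## §2 Random city sets

Write $wt(T)$ for the length of a tour $T$. Once $T$ is oriented, the 2-change on the edges $a\to b$ and $p\to q$ replaces them by $ap$ and $bq$. Its *gain* is $|ab|+|pq|-|ap|-|bq|$. Almost surely no gain is zero, and we assume this. A *2-opt tour* is one with no improving 2-change.

**Definition 1.** Let $I(T)$ be the number of improving 2-changes of $T$. Let $P(T,T')$ be the probability that the random descent from $T$ visits $T'$. Let $P(T')$ be the same probability for a uniformly random start.

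An improving sequence $T_0,\dots,T_k$ is followed with probability $\prod_{i<k}1/I(T_i)$, and $P(T')\ge P(T)P(T,T')$. We will often use $M!/x^M\ge e^{-x}$.

Scale the square to $[0,L]^2$, where $L$ is a power of two and $1\le N/L^2<4$. The letter $R$ always denotes a power of two. Put $K=2^{10}$ and fix a large power of two $S$. Constants $c$, $C$ and $O(\cdot)$ may change from line to line. In Section 4, and in estimates involving $N$, they may depend on $S$. Elsewhere they do not, and $S$ is taken large compared with them. Finally, $N$ is large.

The *excess* of a triple is $\Delta(a,v,b)=|av|+|vb|-|ab|$. If $h$ is the distance from $v$ to the line $ab$, then

$$\Delta(a,v,b)\ge \tfrac12\min(|av|,|vb|)(1+\cos\angle avb),\qquad \Delta(a,v,b)\ge \frac{h^2}{2|vb|}. \tag{2}$$

The first follows from the law of cosines and the second by projection on the line. If the directions of $a\to b$ and $p\to q$ differ by at most $40^\circ$ and $|ab|\ge|pq|$, then, since $2\sin20^\circ<0.7$,

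$$|bq|\le |ap|+|ab|-0.3|pq|. \tag{3}$$

### Cells

Call a dyadic square of side $s$ *regular* if it contains between $s^2/2$ and $8s^2$ cities, among them an *isolated triangle*. By this we mean three cities lying within $0.01$ of the three vertices of an equilateral triangle of side 1, and at distance more than 100 from all other cities and from the boundary of the square. Let $s(\sigma)$ be the largest power of two not exceeding $\sigma^{0.01}$.

**Lemma 1.** *With probability tending to 1, $[0,L]^2$ can be partitioned into dyadic squares, called cells, with sides $S\le\sigma\le(\log N)^C$ and the following properties.*

(a) *Every cell within $2^{30}\sigma$ of a cell of side $\sigma$ has side $\sigma/2$, $\sigma$ or $2\sigma$.*

(b) *Every dyadic square of side $s(\sigma)$ within $2^{30}\sigma$ of a cell of side $\sigma$ is regular.*

(c) $\sum_{\text{cells}}\sigma^{100}\le CN$.

*Proof.* For a Poisson process of intensity $N/L^2$, a square of side $s$ is irregular with probability at most $Ce^{-cs^2}$. The same holds for our cities when $s\le L/2$, because their law in such a square has bounded density with respect to the Poisson law.

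Moving one city changes the number $n_s$ of irregular squares of side $s$ by at most 2. By the bounded differences inequality [8] and a union bound, with probability tending to 1 we have $n_s\le CNe^{-cs^2}+N^{2/3}$ for $s\le\log N$, and $n_s=0$ for $\log N<s\le L/2$.

Let $\varphi(x)$ be the maximum of $S$ and the numbers $4R-2^{-40}\operatorname{dist}(x,Z)$, where $S\le R\le L$ and $Z$ is an irregular square of side $s(R)$. This function is $2^{-40}$-Lipschitz and at most $(\log N)^C$. The cells are the maximal dyadic squares whose side is at most the minimum of $\varphi$ on them.

By maximality, $\sigma\le\varphi\le2.001\sigma$ on a cell of side $\sigma$. The Lipschitz bound now gives (a). A failure of (b) would give $\varphi>3\sigma$ somewhere on the cell.

A cell of side $\sigma>S$ lies within $O(R)$ of an irregular square of side $s(R)$, for some $R\ge\sigma/4$. So the sum in (c) is at most $S^{100}N+C\sum_R R^{102}n_{s(R)}\le CN$. ∎

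Until Section 7 the cities are fixed and satisfy Lemma 1. Write $\sigma(v)$ for the side of the cell containing $v$. A cell of side $\sigma$ has at most $8\sigma^2$ cities. By (a) and (b),

$$\text{a disk of radius } r \text{ about a city } v \text{ contains } O(r^2+\sigma(v)^{0.02}) \text{ cities.} \tag{4}$$

The 2-change inequality is used in [9] to exclude long edges when costs are powers $p>1$ of distance. For ordinary distance we use the isolated triangles.

**Lemma 2.** *An edge $ab$ of a 2-opt tour has length at most $\sigma(a)^{0.03}$.*

*Proof.* Suppose not. Put $\sigma=\sigma(a)$ and orient the tour so that $a\to b$. The point of the edge at distance $\sigma^{0.03}/2$ from $a$ is within $2\sigma^{0.01}$ of an isolated triangle. Let $p$ be a vertex of this triangle and $q$ its successor. Since $|ab|+|pq|\le|ap|+|bq|$,

$$\Delta(b,p,q)\le\Delta(a,p,b)=O(\sigma^{-0.01}).$$

By (2), the direction $p\to q$ is within $1^\circ$ of the direction $b\to a$. At most one directed side of the triangle has this property. So two of its vertices have nearly parallel outgoing edges longer than 100. By (3), the 2-change on these edges is improving, a contradiction. ∎

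### Classes

Fix an oriented 2-opt tour $\tau$. No constant will depend on it.

Walk along $\tau$ and cut it into *blocks*. A block whose first city lies in a cell $x$ of side $\sigma$ has *home* $x$ and consists of $m_x=\lceil\sigma^{0.1}\rceil$ cities. Any remainder is added to the last block. A block has diameter $O(\sigma^{0.13})$. Hence consecutive blocks have homes which are equal or *touch*, that is, share a boundary point. A cell touches at most 12 others.

In the central square of side $\sigma/2$ of a cell $x$, lay out a grid of spacing $\sigma^{0.6}$. For each grid point choose a block having a city within $2\sigma^{0.01}$ of it. These *grid blocks* are distinct and not consecutive. They and their neighbors on $\tau$ have home $x$. Divide them into 13 nearly equal lots.

For each cell $y$ touching $x$, assign one lot to the *class* $y$. Call one further lot the *reserve* of $x$. Every block not assigned in this way, including the reserve, belongs to the class of its home. The classes have the following properties.

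- Class $x$ lies in $x$ and the cells touching it, so its diameter is at most $8\sigma$.
- It has at least $\sigma^2/4$ cities. All but $O(\sigma^{0.9})$ lie in *ordinary* blocks, meaning non-grid blocks with home $x$ and exactly $m_x$ cities.
- An edge of $\tau$ between different classes, called a *bridge*, joins the classes of touching cells.

Only $O(\sigma^{0.7})$ grid points of a cell lie within $2\sigma^{0.9}$ of a line. This gives the first of two facts.

**Fact 1.** *Given a line and touching cells $x,y$, at least $c\sigma^{0.8}$ bridges between their classes are farther than $\sigma^{0.9}$ from the line. So are at least $c\sigma^{0.8}$ reserve blocks of $x$.*

**Fact 2.** *Any $\sigma^{0.7}$ or more cities within $100\sigma$ of a cell of side $\sigma$ can be ordered so that consecutive ones are at least $\sigma^{0.3}$ apart.*

Indeed, by (4) each is within $\sigma^{0.3}$ of only $O(\sigma^{0.6})$ others. A graph on $n\ge3$ vertices with minimum degree at least $n/2$ is Hamiltonian [10].

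**Definition 2.** A permutation $\pi$ of the cities is *admissible* if $|\pi(v)-v|\le20\sigma(v)$ for every $v$. The tour $\pi T$ is obtained from $T$ by renaming each $v$ as $\pi(v)$. A 2-change of $T$ is *robust* if the corresponding 2-change of $\pi T$ is improving for every admissible $\pi$. It is *possible* if this holds for some admissible $\pi$. Let $J(T)$ be the number of possible 2-changes.

Thus $I(\pi T)\le J(T)$ for admissible $\pi$. A permutation preserving the classes moves each $v$ by at most $16\sigma(v)$.

**Definition 3.** A pair $ab$ is *legal* if $a$ and $b$ are in the same class or $|ab|\ge K\max(\sigma(a),\sigma(b))$. A tour is legal if all its edges are.

A city $v$ is in $O(\sigma(v)^2)$ illegal pairs, so there are at most $CN$ of them. By Lemma 1(a), each class forms illegal pairs with $O(1)$ other classes. Color the classes with $\chi=O(1)$ colors so that any two cities of the same color form a legal pair.

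## §3 Counting 2-changes

As in the packing argument of [4], many long edges ending close together force an improvement. We need this improvement to be robust and legal.

A dyadic square $Q$ of side $R$ is *full* if it is a union of cells. A *long end* of a full square is an end, lying in $Q$, of a tour edge of length at least $KR$.

Orient the tour and sort the long ends of $Q$ into $24\chi^2$ groups. The group records whether the edge leaves or enters, which of twelve $30^\circ$ sectors contains its direction, and the colors of its two cities. The 2-change on two edges of one group is a *contraction at scale $R$*.

Call $Q$ *crowded* if it has more than $24\chi^2$ long ends, and let $V_R$ be the number of crowded squares of side $R$. Every crowded square admits a contraction.

For $1\le R\le L$, count in each dyadic square of side $R$ the ends of edges of length at least $R$. Let $B_R$ be the sum of the squares of these counts. Define $A_R\le B_R$ in the same way, using lengths in $[R,2R)$. By Cauchy–Schwarz,

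$$\text{at most } (NA_R)^{1/2}/R \text{ edges have length in } [R,2R). \tag{5}$$

**Lemma 3.** *Let $T$ be legal. A contraction at scale $R$ is robust and creates legal edges. One new edge has length at most $2R$, and the other is no longer than the longer removed edge. There are at least $cB_R-CN/R^2$ contractions at scale $R/K$, and*

$$B_R\le CN/R^2+CR^4V_{R/K}. \tag{6}$$

*Proof.* Let the edges be $ab$ and $pq$, with $a,p\in Q$. The new edges $ap$ and $bq$ are legal because their colors agree. The length bounds follow from (3).

The old edges are too long to lie in one class. By legality, an admissible $\pi$ moves each of their ends by less than $1/50$ of the edge's length. So their directions change by less than $3^\circ$, their lengths stay above $0.96KR$, and $|\pi(a)-\pi(p)|\le42R$. By (3) the gain stays positive.

By (4) and Lemma 1(c), the ends at cities with $\sigma(v)>R/K$ would by themselves give a sum of squares at most $CN/R^2$. The other ends counted in $B_R$ are long ends of full squares $Q$ of side $R/K$. If $Q$ has $n_Q$ of them, then

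$$B_R\le C\sum_Q n_Q^2+CN/R^2.$$

Since $n_Q=O(R^2)$, this gives (6). Also $Q$ admits at least $cn_Q^2-C$ contractions, and a contraction arises from at most two squares. ∎

The *size* of a 2-change is the $R$ for which its longer removed edge $e$ has length in $[R,2R)$. Call the 2-change *smooth* if all cells which contain one of its four cities, or come within $10R$ of $e$, have side at most $R^{0.1}$. An admissible permutation changes the gain of a smooth 2-change by at most $160R^{0.1}$. So if it is also possible, its four cities lie within $5R$ of $e$.

**Lemma 4.** *Any tour $T$ has at most $CN$ possible 2-changes which are not smooth. With $\lambda=1+wt(T)/N$, the number of smooth possible 2-changes of size $R$ is at most*

$$C(NA_R)^{1/2}R^{3/4}\lambda^{1/4}. \tag{7}$$

*Proof.* For a possible 2-change which is not smooth, take the largest cell occurring in the definition, of side $\sigma$. Then $R<\sigma^{10}$ and the gain is at least $-160\sigma$. So all four cities lie within $O(\sigma^{10})$ of this cell. Each cell accounts for $O(\sigma^{40})$ such 2-changes, and Lemma 1(c) applies.

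For (7), put $r=(R\lambda)^{1/2}$. Let $ab$ be the longer removed edge and $pq$ the shorter.

If $|pq|\le r$, then $\Delta(a,p,b)\le2r+160R^{0.1}=O(r)$. So $p$ lies in a rectangle with sides $O(R)$ and $O((Rr)^{1/2})$, which holds $O(R^{3/2}r^{1/2})$ cities. Multiplying by (5) gives the bound (7).

For $|pq|>r$, let $a_Q$ be the count defining $A_R$ in the square $Q$. Let $m_Q$ be the number of edges $pq$ which occur together with some $ab$ having an end in $Q$. Then $m_Q=O(R^2)$ and $\sum m_Q\le C\,wt(T)/r$. Hence

$$\sum_Q a_Qm_Q\le CA_R^{1/2}R\,(N\lambda/r)^{1/2},$$

which is again (7). ∎

## §4 A descent which allows the cities to be renamed

**Lemma 5.** *At least a fraction $c$ of all tours are legal. For each $C$ there is a $C'$ such that at most $e^{C'N}$ tours have length at most $CN$.*

*Proof.* The mean number of illegal edges in a tour is bounded, so half of all tours have at most $k_0=O(1)$ of them. Let $n_k$ count the tours with exactly $k$.

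If $1\le k\le k_0$, such a tour has at least $N/2$ 2-changes leading to a tour with $k-1$, because each city is in at most $(\log N)^C$ illegal pairs. On the other hand, a given edge is created by at most two 2-changes of any tour. So at most $CN$ 2-changes of a tour create an illegal edge. Hence $n_k\le Cn_{k-1}$, which proves the first claim.

For the second, (4) and Lemma 1(c) give

$$\sum_Te^{-wt(T)}\le\prod_v\sum_we^{-|vw|}\le\prod_vC\sigma(v)\le e^{CN}.\qquad∎$$

Run the descent in continuous time, with each improving 2-change occurring at rate 1. This does not alter the law of the sequence of tours. We compare it with a restricted process.

**Definition 4.** A *stretch* at time $t$ is an improving 2-change which creates an edge longer than $t^{-5/9}$ and longer than both removed edges. A 2-change is *allowed* if it is robust, creates only legal edges, and is not a stretch. The *cautious descent* $(T_t)_{0\le t\le1}$ starts at a uniformly random legal tour and makes each allowed 2-change at rate 1. Let $H_t$ be the number of possible 2-changes of $T_t$ which are not allowed.

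Contractions are always allowed. For $\ell\ge1$ put $F(R,\ell)=\mathbf E\int_{\ell^{-2}}^1B_R\,dt$.

**Lemma 6.** *We have $\mathbf E\,wt(T_t)\le CNt^{-1/2}$ and $F(R,\ell)\le CN\ell/R$. If $R\ge20\ell^{10/9}$, then $F(R,\ell)\le CN(\ell/R)^{7/4}$.*

*Proof.* Let $D$ be the sum of the gains of the allowed 2-changes. A contraction at scale $R/K$ gains at least $R/2$. So Lemma 3 gives

$$B_R\le C(D/R+N/R^2). \tag{8}$$

Put $W_R=\sum_{e\in T_t}(|e|-R)_+$. By (5),

$$W_R\le2\sum_{R'\ge R}(NB_{R'})^{1/2}. \tag{9}$$

Hence $wt\le NR+W_R\le NR+C(ND/R)^{1/2}+CN$. When $wt/N$ exceeds a large constant, taking $R$ close to $wt/4N$ gives $D\ge c\,wt^3/N^2$.

By Jensen's inequality, $y=\mathbf E\,wt(T_t)/N$ therefore satisfies $y'\le C-cy^3$. This implies $y\le Ct^{-1/2}$ on $(0,1]$. Integrating (8) gives the second assertion.

Now let $R\ge(2\ell)^{10/9}$. From time $(2\ell)^{-2}$ on, $W_R$ cannot increase. For an allowed step either creates no edge longer than $R$, or increases neither the maximum nor the sum of the two lengths.

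Thus $W_R$ at time $\ell^{-2}$ is at most its average over $[(2\ell)^{-2},\ell^{-2}]$. Also each contraction at scale $2R/K$ lowers $W_R$ by at least $R$. Lemma 3, (9) and Jensen's inequality give

$$F(2R,\ell)\le\frac CR\sum_{R'\ge R}\big(N\ell^2F(R',2\ell)\big)^{1/2}+\frac{CN}{R^2}.$$

This turns a bound $CN(\ell/R)^\beta$ with $1\le\beta\le2$ into a bound $CN(\ell/R)^{1+\beta/2}$. Starting from $\beta=1$ we get $3/2$, and then $7/4$ for $R\ge4(4\ell)^{10/9}$. ∎

**Lemma 7.** $\mathbf E\int_0^1H_t\,dt\le CN$.

*Proof.* At any time at most $CN$ possible 2-changes fail to be smooth or create an illegal edge. For the rest, divide time into the periods $[\ell^{-2},4\ell^{-2}]$, $\ell=2,4,8,\dots$. There are three cases.

*Stretches.* Let $e,f$ be the removed edges, with $|e|\ge|f|$. Then $|e|\ge\ell^{10/9}/6$. The shorter new edge joins an end of $e$ to an end of $f$ and is shorter than $f$.

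Put $r=\ell^{28/27}$. By (4), at most $Cr^2\ell^{-10/9}wt+CN$ stretches have $|f|\le r$. At most $CB_R$ have $|f|\in[R,2R)$, and we sum this over $R>r/2$. By Lemma 6 the period contributes at most $CN\ell^{-1/27}$, which is summable.

*Smooth 2-changes of size $R\ge20\ell^{10/9}$.* By (7), Cauchy–Schwarz and Lemma 6, the period contributes at most

$$CN^{1/2}R^{3/4}F(R,\ell)^{1/2}\ell^{-3/4}\le CN(\ell/R)^{1/8}.$$

The sum over $R$ is at most $CN\ell^{-1/72}$, which is summable.

*Smooth 2-changes of size $R<20\ell^{10/9}$ which are not robust.* Fix $R$. These occur before a time $t_R=O(R^{-1.8})$, and their gains are at most $160R^{0.1}$ in absolute value.

Let $(a,b)$ be an ordered pair which could be the longer removed edge. Let $\Gamma_{ab}$ be the set of pairs $pq$ within $5R$ of it for which

$$\big||ab|+|pq|-|ap|-|bq|\big|\le160R^{0.1}.$$

The cells here have side at most $R^{0.1}$. So $|\Gamma_{ab}|$ is at most a constant times the volume of the set of point pairs within $6R$ of $ab$ satisfying the same inequality with a larger constant.

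Fix $p$, put $\rho=|pb|$, and give $q$ polar coordinates $(s,\alpha)$ about $p$, with $\alpha$ measured from $b$. Then $|bq|^2=s^2+\rho^2-2s\rho\cos\alpha$. For given $s$ this confines $\cos\alpha$ to an interval of length $O(R^{1.1}/(s\rho))$. So $\alpha$ lies in a set of measure $O(R^{0.55}(s\rho)^{-1/2})$. Integrating over $q$ and $p$ gives $|\Gamma_{ab}|=O(R^{3.55})$.

Steps creating an edge of $\Gamma_{ab}$ occur at rate at most $2|\Gamma_{ab}|$. Their number up to time $t_R$ is dominated by a Poisson variable of mean $O(R^{1.75})$. By Lemma 5, for $k\le N/2$ the initial tour contains at least $k$ edges of $\Gamma_{ab}$ with probability at most $C\big(C|\Gamma_{ab}|/(kN)\big)^k$.

Since $N\ge R^2$, it follows that, except with probability $Ce^{-R}$, only $O(R^{1.75})$ edges of $\Gamma_{ab}$ appear before $t_R$. There are $O(NR^2)$ pairs $(a,b)$. At any time at most $N$ of them are edges of the oriented tour, and each has $O(R^2)$ partners. So size $R$ contributes at most

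$$Ct_R\,(NR^{1.75}+NR^4e^{-R})\le CNR^{-0.05},$$

which is summable. ∎

**Theorem 1.** *There is a legal tour $T$, of length at most $CN$ and with no crowded square, such that $P(\pi T)\ge e^{-CN}$ for every admissible $\pi$.*

*Proof.* If $\omega$ is a path of the cautious descent, then $\pi\omega$ is a path of the true descent. All jump rates equal 1, and the total rate along $\pi\omega$ exceeds that along $\omega$ by at most $H_t$. By Lemma 5, the true density of $\pi\omega$ is at least $c\exp(-\int_0^1H_t\,dt)$ times the cautious density of $\omega$.

By Lemmas 6 and 7, with probability at least $1/2$ both $\int H_t\,dt$ and $wt(T_1)$ are at most $CN$. By Lemma 5, some single value of $T_1$ carries probability at least $e^{-CN}$ within this event. That tour has all the required properties, except that it may have crowded squares.

We remove them by a random sequence of contractions. Put $Z=\max_RR^6V_R$. By (6) and Lemma 4,

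$$J\le CN+CN^{1/2}\sum_RR^{11/4}V_R^{1/2}\le C\max(N,Z).$$

If $Z>N$, choose an $R$ attaining the maximum. Otherwise choose the least $R$ with $V_R>0$. Then choose uniformly among the $n\ge V_R/2$ contractions at scale $R$ in crowded squares. Continue until no square is crowded.

At most $CN/R$ steps have scale $R$, since each gains at least $R$. For a step of the first kind, $n/J\ge cR^{-6}$.

A contraction at scale $R'$ does not increase the number of long ends in any square of side at most $R'$. So after a step of the second kind at scale $R$, all steps have scale at least $R$, and no square of side $R$ gains long ends. A crowded square of side $R$ has $O(R^2)$ long ends and loses two at each of its contractions. Therefore, at the $j$th last step of the second kind at scale $R$, we have $V_R\ge cj/R^2$ and $n/J\ge cj/(NR^2)$.

Along every run it follows that

$$\sum\log(J/n)\le\sum_RC(N/R)\log R\le CN.$$

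The probabilities $\prod1/n$ of the runs sum to 1. By Lemma 5, the runs ending at some one tour $T$ have total probability at least $e^{-CN}$. Contractions are robust, so the true descent follows the image of a run under $\pi$ with probability at least $\prod1/J\ge e^{-CN}\prod1/n$. ∎

## §5 Detours

Fix and orient the tour $T$ of Theorem 1. Its edges between different classes are *jumps*, and its maximal subpaths within a class are *passages*.

An end of a jump is a long end of its own cell. So each class has $O(1)$ passages.

For a jump $e$, let $R_e$ be the largest $R$ with $KR\le|e|$. Each end $a$ of $e$ is a long end of the dyadic square of side $R$ containing it, for all $\sigma(a)\le R\le R_e$. Hence at most $CN/R^2$ jumps have $R_e=R$, and

$$\sum_{\text{jumps}}|e|^{3/2}\le CN. \tag{10}$$

**Lemma 8.** *For each jump $e$, between classes $x$ and $x'$, there is a route from $x'$ to $x$, that is, a simple path of touching cells. It has $O(|e|)$ cells and diameter $O(|e|)$. Each cell lies on $O(1)$ routes.*

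*Proof.* Let $e=ab$. Start at the center of the cell of $a$ and visit the centers of its dyadic ancestors up to side $R_e$. Cross to the center of the square of side $R_e$ containing $b$, and descend in the same way.

Make each leg from one horizontal and one vertical segment. Its *level* $R$ is the smaller side of the two squares it joins. The leg lies within $3KR$ of a long end of a full square of side $R$. Its segments lie on lines whose coordinate is an odd multiple of $R/2$ or of $R$.

If a leg meets a cell of side $\sigma$, then $R\ge\sigma/2$ by Lemma 1(a). So it meets the cell along one of ten lines with coordinate divisible by $\sigma/4$. Each line serves at most two levels. Each level contributes $O(1)$ legs, as no square is crowded.

The cells met by the curve, together with $x$ and $x'$, therefore contain a suitable route. ∎

Call a tour *light* if its edges $ab$ have length $O(\min(\sigma(a),\sigma(b)))$, with the following exceptions. Each jump $e$, with head $w$, may own two edges of length $O(|e|)$, each having an end within $100\sigma(w)$ of $w$.

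**Lemma 9.** *A light tour has at most $CN$ improving 2-changes.*

*Proof.* Its length is at most $CN$. By Lemma 4 it suffices to show that $A_R\le CN/R^2$.

Fix a small $c$. The squares of side $R$ within $10R$ of a cell of side $\sigma>cR$ contribute at most $C\sum_{\sigma>cR}\sigma^6\le CN/R^2$, the sum being over cells.

In any other square $Q$, each edge counted is owned by a jump of length at least $R/C$ whose head is within $3R$ of $Q$. These heads are long ends of $O(1)$ full squares of side comparable to $R$. None of these is crowded, so $Q$ contributes $O(1)$. ∎

### Polygons

Call a triple of cities $(a,v,b)$ a *bend* if $|vb|\le100\sigma(v)$ and $\Delta(a,v,b)\ge\sigma(v)^{0.7}$.

**Fact 3.** *Suppose $|vb|\le100\sigma(v)$, and each $u\in\{a,v,b\}$ is moved by at most $\sigma(u)^{0.2}$. Then $\Delta(a,v,b)$ changes by $O(\sigma(v)^{0.2})$.*

This is clear unless $\sigma(a)>2\sigma(v)$. In that case $|av|>2^{30}\sigma(a)$, and the gradient of $\Delta$ in $a$ is $O(\sigma(v)/|av|)$, which suffices.

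The edges of $\tau$ at which a detour will leave it are called *junctions*. For measuring distances, a junction is identified with its first city.

Given a junction, number the cities along $\tau$ so that it is the edge $(0,1)$, and let $\sigma$ be the side of the cell of city $0$. Let $j\ge2$ be least such that city $j$ is farther than $4\sigma^{0.03}$ from city $-1$. By (4), $j=O(\sigma^{0.06})$. The cities $-j-1,\dots,j+1$ form the *zone* of the junction.

**Definition 5.** A *polygon* is a cyclic sequence of junctions $v_0,\dots,v_k$, $k\ge1$, such that

- $|v_0v_k|\ge\max(\sigma(v_0),\sigma(v_k))^{0.25}$, and
- $(v_0,v_i,v_{i+1})$ is a bend for $0<i<k$.

When $k=1$ it has two parallel sides and is called a *digon*.

Given a family of polygons with disjoint zones, a *detour* is a tour obtained from $\tau$ by deleting the junctions and adding one *chord* for each side of each polygon. The chord joins an end of one junction of that side to an end of the other, and each end receives one chord.

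**Theorem 2.** *There is a family of polygons with disjoint zones, and a detour $U$ for it, such that $P(\pi U)\ge e^{-CN}$ for every $\pi$ which permutes each zone and fixes the other cities.*

*For each jump $e$, one polygon has $O(|e|)$ junctions and diameter $O(|e|)$, and its $v_0$ lies in the class of the head of $e$. Every other polygon has at most four junctions and diameter $O(\sigma(v_0))$.*

*Proof.* In Steps 1 to 4 we cut and rejoin $\tau$ to obtain a renaming of $T$. In Step 5 we descend from it to a detour.

*Step 1. Copying the passages.* Consider a class $x$ whose cell has side $\sigma$. Put $m=m_x$ and $h=\lceil\sigma^{0.08}\rceil$. Call one longest passage of the class *main*. It has at least $c\sigma^2$ cities.

Write the number of cities of each other passage as a sum of terms $m-3h$, followed by a last term between 1 and $m-3h$. To the main passage give the single term $m-3h$.

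For each term take a different ordinary block of $x$. There are enough, since omitting the main passage saves $c\sigma^2$ cities while $h/m=O(\sigma^{-0.02})$. By Fact 2 we can take blocks for consecutive terms at least $\sigma^{0.3}/2$ apart.

In each of these blocks, skip the first $h$ cities and cut out a *piece* whose number of cities is the given term. After the last piece of each passage, also cut out the next $h$ cities as a *spur*. At least $h$ cities of the block remain at its end. All edges so deleted are junctions, except those between last pieces and their spurs.

Join the last city of each piece to the first city of the next piece, in the cyclic order of $T$. The pieces now form a single cycle. Whenever two consecutive pieces belong to one passage, also join the remaining ends of the two junctions concerned. This makes a digon.

*Step 2. A polygon for each jump.* Let $e$ go from class $x$ to class $x'$, and let $zw$ be its copy from Step 1. Let $x'=x_0,\dots,x_n=x$ be its route. Let $v_0$ be the junction ending at $w$, and let $v_{n+1}$ be the junction at the far end of the spur following $z$.

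By Fact 1, take for $v_{n+2}$ the middle edge of an unused reserve block of $x$ farther than $\sigma^{0.9}$ from the line $wz$. By (2),

$$\Delta(w,z,v_{n+2})\ge c\sigma^{0.8}. \tag{11}$$

By Fact 3, $(v_0,v_{n+1},v_{n+2})$ is a bend. The distance condition on $v_0$ and $v_{n+2}$ holds because $e$ is legal.

Now for $i=n,\dots,1$ choose an unused bridge $v_i$ between classes $x_{i-1}$ and $x_i$, away from the line $v_0v_{i+1}$ as in Fact 1. By (2), each $(v_0,v_i,v_{i+1})$ is a bend. By Lemma 8, only $O(1)$ bridges are used for each pair of classes, so these choices are available.

Delete the new junctions. Add chords for the sides $v_0v_1,\dots,v_nv_{n+1}$, each inside one class, using the end of $v_0$ other than $w$ and the end of $v_{n+1}$ outside the spur. Join the two ends of the spur to the two ends of $v_{n+2}$, one to each.

*Step 3. The other bridges.* Each class meets an even number of bridges, because $\tau$ is a cycle. Step 2 used an even number at each class, because $T$ is a cycle. So the touching pairs with an odd number of unused bridges form a graph with even degrees.

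This graph is a sum modulo 2 of cycles of length at most four, with each pair in $O(1)$ of them. To see this, first cancel each pair which touches only at a corner by a triangle through a third cell at that corner. What remains is an even subgraph of the plane graph of cells sharing a side. It is a sum of bounded faces, and each face has three or four cells.

For each of these cycles make a polygon of unused bridges. Choose $v_0$ arbitrarily, then $v_k$ away from a line through $v_0$, and then the others in decreasing order as in Step 2.

Each touching pair now has an even number of unused bridges, at least $c\sigma^{0.8}$ of them. Pair them into digons by Fact 2. In all these polygons, delete the junctions and draw each chord inside a class.

*Step 4. Making one tour.* We now have a 2-regular graph. One cycle consists of the pieces. Every other cycle lies within a class, since all bridges have been deleted.

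Call the paths into which $\tau$ has been cut *strips*. For class $x$, list the main piece and all strips which are neither pieces nor spurs. Every cycle inside the class contains a listed strip. Each listed strip has at least $h$ cities. There are at least $c\sigma^{0.8}$ of them, because the grid blocks assigned to $x$ by its neighbors are among them.

Mark the edges at positions $\lfloor h/3\rfloor$ and $\lfloor2h/3\rfloor$ in each listed strip, and order the list by Fact 2. Go through consecutive pairs of strips. If the second mark of one and the first mark of the next lie on different cycles, make these two edges the junctions of a digon. This merges the two cycles.

In this way all cycles inside class $x$ are absorbed into the copy of its main passage. After treating every class we have one tour $T'$. Its passages occur in the same cyclic order as those of $T$. They have the same sizes: by construction for those which are not main, and then by counting for the main ones.

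Thus $T'=\pi_0T$ for a permutation $\pi_0$ preserving the classes. Consecutive junctions on $\tau$ are at least $h/4$ cities apart, so the zones are disjoint.

*Step 5. Attaching the spurs.* For a jump with copy $zw$, orient the current tour so that $z\to w$. Let $r\to g$ be the edge leaving the corresponding spur, so that $g$ is an end of $v_{n+2}$. Make the 2-change creating $zr$ and $wg$.

Its gain is at least $\Delta(w,z,g)-2|zr|$. By (11) and Fact 3 this is positive, and it stays positive if every city is moved by $O(\sigma^{0.13})$.

If there are $M$ jumps, these steps can be made in any of $M!$ orders. The outcome depends only on which end of each spur was joined to $z$. So some outcome $T''$ is reached by at least $M!/2^M$ orders.

Reverse the names of the cities in those spurs which were attached by the wrong end. This restores every edge between a last piece and its spur, and the sides $v_{n+1}v_{n+2}$ and $v_{n+2}v_0$ now have chords. The result is a detour $U=\pi_1T''$.

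Let $\pi$ be as in the statement. Then $\pi\pi_1$ moves each city by $O(\sigma^{0.13})$, and $\pi\pi_1\pi_0$ is admissible. The images of the above sequences under $\pi\pi_1$ are improving, pass through light tours, and end at $\pi U$. By Theorem 1 and Lemma 9,

$$P(\pi U)\ge P(\pi\pi_1\pi_0T)\,\frac{M!}{2^M(CN)^M}\ge e^{-CN}.\qquad∎$$

## §6 Closing the detours

Every 2-change reverses part of the tour, and so affects which reconnections are valid elsewhere. We handle this with a fact on Euler circuits which underlies Kotzig's transformations [11].

At a vertex of a 4-regular multigraph, the four edge ends can be paired in three ways. Given an Euler circuit, and keeping its pairings at all other vertices, exactly two of the three give an Euler circuit. One is the present pairing, and the other reverses the closed trail between the two visits.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $N$ independent uniform cities in a square, with probability tending to 1, the random descent from a uniformly random tour satisfies $\theta(\tau)\ge e^{-CN}$ simultaneously for all 2-opt tours $\tau$.*

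*Proof.* Assume the conclusion of Lemma 1. Fix $\tau$, and take the polygons and the detour $U$ of Theorem 2. We work uphill from $\tau$. All tours met will be light, so Lemma 9 applies to them.

*Opening the polygons.* In round 1, make for each polygon the 2-change on the edges $v_0$ and $v_k$. This creates two chords between these junctions. It increases the length, by Lemma 2 and Definition 5.

In each later round, every unfinished polygon takes its next junction $v_i$, in the order $i=k-1,\dots,1$. Make the 2-change on $v_i$ and a chord between $v_0$ and $v_{i+1}$. Whichever reconnection is valid, it creates chords $v_0v_i$ and $v_iv_{i+1}$. It increases the length, by Lemma 2, the bend condition and Fact 3.

Let $M_s$ polygons be active in round $s$. Every choice of orders within the rounds leads to a detour, and there are at most $2^N$ detours. Reading the sequences backward, we find a detour $U'$ with

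$$P(U',\tau)\ge2^{-N}\prod_s\frac{M_s!}{(CN)^{M_s}}\ge2^{-N}\prod_s s^{-2M_s}e^{-CN/s^2}\ge e^{-C'N}. \tag{12}$$

Here we used $\sum_sM_s\log s\le\sum_{\text{polygons}}k\log k\le CN$, which follows from (10).

*Passing from $U'$ to $U$.* Contract each zone to a vertex. Then $U'$ and $U$ are Euler circuits of one 4-regular multigraph, whose edges are the chords and the paths of $\tau$ between zones.

Name the four edge ends at a zone *left*, *right*, 0 and 1. The last two are the chords attached in $U'$ to cities 0 and 1. The three pairings are

$$X=\{\text{left }0,\ 1\text{ right}\},\qquad Y=\{\text{left }1,\ 0\text{ right}\},\qquad Z=\{\text{left right},\ 0\,1\}.$$

The circuit $U'$ has $X$ everywhere. The circuit $U$ has $Y$ at some $M$ zones and $X$ at the others.

Go through these $M$ zones in any order, modifying both circuits. At the current zone each circuit has two available pairings out of three, so they have one in common. Give it to both. At the end the two circuits agree.

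There are at most $3^M$ outcomes, so some circuit $V$ arises from at least $M!/3^M$ orders. Suppose $V$ differs from $U'$ at $d$ zones and from $U$ at $d'$ zones. Then at least $d!/3^M$ sequences of single changes lead from $U'$ to $V$ through Euler circuits. By reversal, at least $d'!/3^M$ lead from $V$ to $U$.

Concatenate any two such sequences. Each of the $M$ zones undergoes either $X\to Y$ or $X\to Z\to Y$, according to its pairing in $V$. Realize these changes on actual tours as follows, with cities numbered as in the definition of a zone.

| change | remove | add |
|---|---|---|
| $X\to Y$ | $(-1,0),\ (1,2)$ | $(-1,1),\ (0,2)$ |
| $X\to Z$ | $(-2,-1),\ (j,j+1)$ | $(-2,j+1),\ (-1,j)$ |
| $Z\to Y$ | $(-j-1,-j),\ (-1,0)$ | $(-j-1,-1),\ (-j,0)$ |

Each exchange turns one tour into another, so it is a valid 2-change. The first and third are also 2-changes of $\tau$. They increase the length because $\tau$ is 2-opt. The second increases the length because the removed edges are each at most $2\sigma^{0.03}$ long, while cities $-1$ and $j$ are more than $4\sigma^{0.03}$ apart.

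After $X\to Z\to Y$, the two paths in the zone are

$$-j-1,\,-1,\,j,\,j-1,\dots,1\qquad\text{and}\qquad0,\,-j,\dots,-2,\,j+1.$$

They have $j+2$ and $j+1$ cities, just as the left and right paths do in $U$. The same is true after $X\to Y$. So the final tour is $\pi U$ for a permutation $\pi$ within the zones, which depends only on $V$. Reading the sequences backward,

$$P(\pi U,U')\ge\frac{d!\,d'!}{9^M(CN)^{d+d'}}\ge e^{-CN}. \tag{13}$$

Finally $\theta(\tau)\ge P(\pi U)P(\pi U,U')P(U',\tau)$. Theorem 2, (12) and (13) complete the proof. ∎

## §7 Application to the number of basins and the hitting time

**Theorem 4.** *For $N$ independent uniform cities in a square, with probability tending to 1, the number of 2-opt tours lies between $e^{cN}$ and $e^{CN}$. Consequently $\min_\tau\theta(\tau)=e^{-\Theta(N)}$.*

*Proof.* The numbers $\theta(\tau)$ sum to 1. In view of Theorem 3, only the lower bound on the count remains. Choose constants $1\gg\delta_1\gg\dots\gg\delta_5>0$, each sufficiently small in terms of those before it.

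*The pattern.* At the center of a unit square draw a regular pentagon of side $\delta_1$. At each of its vertices draw an equilateral triangle of side $\delta_2$.

Let $o$ be a vertex of such a triangle. In complex notation, let $u$ and $v=e^{i\pi/3}u$ be the unit vectors along its sides from $o$. Put $\omega=e^{2\pi i/3}$ and $y=u+\omega^{-1}v\ne0$. Place at $o$ a *corner* of five cities: $a=o+\delta_3u$, $b=o+\delta_3v$, and the three *core* cities $o-\delta_4\omega^ky$.

A unit square *has the pattern* if its cities are exactly these 75, each up to an error $\delta_5$. This has probability bounded below. By bounded differences, at least $cN$ disjoint unit squares have the pattern, with probability tending to 1.

*The optimal tour in a pattern.* Suppose the optimal tour visits a cluster of $O(1)$ cities of diameter $\delta$ near $o$, along a maximal subpath whose two neighbors have excess $D\gg\delta$ through $o$. Then every edge $pq$ not meeting this subpath has $\Delta(p,o,q)\ge D-O(\delta)$. Otherwise moving the subpath into $pq$ would shorten the tour. In particular, the cluster is visited only once.

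At most two edges of the oriented tour leave a pattern. For among three, two would make an angle of at most $120^\circ$ and give an improvement by (2). So at most four edges join the pattern to the outside, and one triangle meets none of them. By the preceding paragraph this triangle is visited once.

Take a corner containing neither end of the path through the triangle. It too is visited once, and all edges not meeting it have excess at least $c\delta_2$ through its vertex $o$.

Its two neighbors lie in different corners. Otherwise their corner would be visited twice. This is possible only at the two ends of the path, and then the third corner would be missed.

Coming from the side of $a$, the order in our corner must be $a$, core, $b$. Any other order is longer by at least $c\delta_3$.

*Two choices for the core.* If $p$ and $q$ are the first and last core cities, the length is

$$\text{constant}-\langle u,p-o\rangle-\langle v,q-o\rangle,$$

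up to an error much smaller than $\delta_4$. For the three orders with $q-o=\omega^{-1}(p-o)$, the inner products cancel. For the other three their sum is $\langle y,p-o\rangle$, which equals $\delta_4|y|^2/2$ for two of them. These two orders are shorter than every order obtained from them by a transposition.

In the selected corner of each pattern, choose either of these two orders. We claim that the resulting tour is 2-opt.

- A 2-change removing no edge incident to a selected core has the same gain as in the optimal tour.
- One removing two edges incident to the same core transposes two core cities.
- One removing such an edge together with the edge entering or leaving that corner destroys the order $a$, core, $b$.
- One removing such an edge together with any other edge has gain at most $O(\delta_3)-c\delta_2$.

None is improving. This gives $2^{cN}$ different 2-opt tours. ∎

**Corollary 1.** *For $N$ independent uniform cities in a square, with probability tending to 1, I2R2 with random descent finds the optimal tour after an expected number of at most $e^{CN}$ steps. The expected number of restarts needed to find all 2-opt tours is $e^{\Theta(N)}$.*

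*Proof.* By [5, Theorem 2], the longest sequence of improving 2-changes has expected length $O(N^{13/3}\log N)$. So with probability tending to 1 every descent has at most $N^5$ steps. The expected number of restarts is $1/\theta\le e^{CN}$.

After $k$ restarts, some 2-opt tour remains unseen with probability at most $e^{CN}\exp(-ke^{-CN})$. On the other hand, at least $e^{cN}$ restarts are needed by Theorem 4. ∎
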